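# Learning in Polyhedral Games Without a Kernel: Lattice Polytopes of Small Width and Packing Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative weights on the $N$ vertices of a strategy polytope has regret that depends only logarithmically on $N$. Kernelization implements it efficiently on 0/1 polytopes whose vertices can be counted, but counting is hard for many polytopes with a short list of inequalities. We show that, for two broad families, the inequalities alone give polynomial-time learners with polylogarithmic dependence on $N$.

The first family consists of lattice polytopes given by $n$ integer inequalities, each of whose left-hand sides varies by at most $\kappa$ over the polytope. Every 0/1 polytope of the form $\{x\in[0,1]^d:Ax=b\}$ has $\kappa=1$. For losses of range at most one we obtain expected regret $O(\kappa\log N\sqrt{T\log n})$. In $m$-player self-play, each player has regret $O(m\kappa^2\log n\log^2N\log T)$ with high probability. The second family consists of packing polytopes with arbitrary nonnegative rational coefficients. There we match the $O(\sqrt{T\log N})$ regret of multiplicative weights up to a factor $O(\log n)$.

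The main tool holds for all polytopes. At every point of a $d$-dimensional polytope there are $d$ linearly independent inequalities whose normalized slacks sum to $O(\log n\log N)$. This extends the Figiel–Lindenstrauss–Milman inequality to polytopes without symmetry. Whether the regret guarantees extend to every explicitly given polytope remains open.

## 1. Introduction

In a normal-form game, the number of actions barely affects the speed of learning. Multiplicative weights update (MWU) over $N$ actions has regret $O(\sqrt{T\log N})$. When all players use its optimistic version, their regret is polylogarithmic in both $N$ and $T$ (Daskalakis et al., 2021).

The same guarantees are available when strategies form a polytope, by treating each vertex as an action. The obstacle is running time. Farina, Lee, Luo and Kroer (2022b) removed it for extensive-form games and several other 0/1 polytopes. They showed that the iterates can be recovered from a kernel, which is a weighted count of the vertices. Their presentation closes by asking what can be done beyond 0/1 coordinates.

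Counting is a serious restriction even for 0/1 polytopes. Bipartite perfect matchings, order ideals and stable matchings all have short linear descriptions, yet counting each of them is #P-hard (Valiant, 1979; Provan & Ball, 1983; Irving & Leather, 1986). For the last two, approximate counting is #BIS-hard (Dyer et al., 2004; Chebolu et al., 2012). Existing general-purpose learners apply to such polytopes, but their regret bounds are polynomial in the dimension or in the number of ones in a vertex. This leads to the question studied here.

> *Does a list of inequalities for the strategy polytope suffice to learn in polynomial time, with regret polylogarithmic in the number of vertices?*

We prove that it does whenever each inequality takes a small number of integer values on the vertices (Theorem 5.3). This covers the three examples above, all totally unimodular equality systems over the unit cube, and sequence-form polytopes. It also covers lattice polytopes of small width whose vertices are not 0/1. We then treat packing polytopes, with no integrality assumption (Theorem 6.1). Table 1 summarizes the bounds.

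| Algorithm | Strategy polytope | Adversarial regret | Per-player regret in self-play |
|---|---|---|---|
| Continuous exponential weights (see Bubeck, 2011) | any explicit polytope | $O(\sqrt{dT\log T})$ | – |
| Lifted optimistic FTRL (Farina et al., 2022a) | any explicit polytope | – | $\mathrm{poly}(m,d)\log T$ |
| Kernelized (O)MWU (Farina et al., 2022b) | 0/1, efficient kernel | $O(\sqrt{T\log N})$ | $O(m\log N\log^4T)$ |
| Kernelized CAOH (Ha & Luo, 2026) | 0/1, efficient kernel | $O(\sqrt{T\log N})$ | $O(\sqrt m\log N)$ |
| **Theorem 5.3** | explicit, granularity $\kappa$ | $O(\kappa\log N\sqrt{T\log n})$ | $O(m\kappa^2\log n\log^2N\log T)$ |
| **Theorem 6.1** | explicit, packing | $O(\log n\sqrt{T\log N})$ | $O(m\log^2n\log N\log T)$ |

*Table 1. Polynomial-time learners for $m$ players, dimension $d$, $n$ inequalities and $N$ vertices. Granularity is defined in Section 2.3 and is at most the lattice width described in the abstract. The bounds of Theorem 5.3 hold in expectation and with high probability, respectively.*

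The results rest on a fact about arbitrary polytopes. Scale each inequality so that its slack ranges over $[0,1]$. Then some $d$ of the slacks form a coordinate system in which every point of the polytope has $\ell_1$ norm $O(\log n\log N)$ (Theorem 4.1 and Corollary 4.4). In particular, every 0/1 polytope of the form $\{x\in[0,1]^d:Ax=b\}$ is affinely equivalent to a 0/1 polytope with $O(\log d\log N)$ ones per vertex, however dense its original vertices are.

The change of coordinates may make individual loss coefficients very large, so a learner that assumes bounded coefficients cannot be applied. We instead perturb the leader with Gaussian noise and analyze it along the edges of the polytope. That analysis uses only the fact that adjacent vertices have bounded loss difference.

Our answer to the question is partial in two respects. The bound of Theorem 5.3 grows with $\kappa$, which can be exponentially large for a general polytope. It also has $\log N$ where MWU has $\sqrt{\log N}$, so kernelized methods remain preferable when a kernel is available.

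**Related work.** Efficient simulation of MWU goes back at least to the path kernels of Takimoto and Warmuth (2003). Approximate sampling can replace exact counting (Beaglehole et al., 2023). Kernelization has since been extended to partial feedback (Kontogiannis et al., 2025) and to faster dynamics (Soleymani et al., 2025; Liu et al., 2026; Ha & Luo, 2026). All of these methods count or sample vertices. Fan et al. (2025) show that the regret of MWU is optimal up to $O(\sqrt{\log d})$ on every 0/1 polytope, so some dependence on $\log N$ is necessary.

Perturbed-leader and projection methods avoid counting (Kalai & Vempala, 2005; Koolen et al., 2010), but their bounds depend on the given coordinates. The closest precedent for our change of coordinates is due to Maiti et al. (2025). They rewrite a directed acyclic graph with $N$ source–sink paths so that each path has $O(\log N)$ edges. Their construction is specific to paths, whereas Theorem 4.1 applies to every polytope.

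Controlling Gaussian smoothing through the trace of its Hessian is an idea of Abernethy et al. (2014), which Cohen and Hazan (2015) applied to sparse 0/1 sets. Section 5 follows that approach. Our self-play analysis combines the variation bound of Syrgkanis et al. (2015) with the principle of slowing down a player whose regret is very negative (Farina et al., 2022a; Soleymani et al., 2025).

Figiel, Lindenstrauss and Milman (1977) proved that a centrally symmetric polytope satisfies $\log n\log N\ge cd$ for an absolute constant $c>0$. Related bounds assume that the polytope is well rounded (Barvinok, 2013; Milo, 2025). Like those arguments, ours plays a union bound over facets against one over vertices. It needs neither symmetry nor roundness.

## 2. Preliminaries

Logarithms are natural unless a base is shown.

### 2.1. Online Learning on a Polytope

Let $\Omega$ be a polytope with vertex set $\mathcal V$, and let $N:=|\mathcal V|\ge2$. We work inside the affine hull, so that $\Omega\subseteq\mathbb R^d$ is full-dimensional. Define

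$$h(\theta):=\max_{x\in\Omega}\langle\theta,x\rangle,\qquad \|\ell\|_*:=h(\ell)+h(-\ell),\qquad \|u\|:=\max_{\|\ell\|_*\le1}\langle\ell,u\rangle .$$

Thus $\|\ell\|_*$ is the range of $\ell$ over $\Omega$, and $\|x-x'\|\le1$ for all $x,x'\in\Omega$.

At time $t$ the learner plays $x^{(t)}\in\Omega$ and then observes a loss $\ell^{(t)}$ with $\|\ell^{(t)}\|_*\le1$. No bound is assumed on the coordinates of $\ell^{(t)}$. An adversary may choose $\ell^{(t)}$ using the history before time $t$. The regret is

$$R^T:=\max_{x\in\Omega}\sum_{t=1}^T\langle\ell^{(t)},x^{(t)}-x\rangle .$$

### 2.2. Polyhedral Convex Games

A polyhedral convex game has $m$ players, polytopes $\Omega_1,\dots,\Omega_m$, and utilities $U_i:\prod_j\Omega_j\to[0,1]$ that are affine in each argument. In *self-play*, player $i$ observes

$$\ell_i^{(t)}:=-\nabla_{x_i}U_i(x_1^{(t)},\dots,x_m^{(t)}).$$

These losses have range at most one. If all regrets are at most $R$, the average product distribution of play is an $(R/T)$-approximate coarse correlated equilibrium.

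### 2.3. Explicit Polytopes and Granularity

A polytope is *explicit* if it is given by a list of rational linear equations and $n$ inequalities. We discard inequalities whose slack is constant on $\Omega$. Using linear programming, we shift and rescale the others so that

$$\Omega=\{x:s_k(x)\ge0\text{ for all }k\in[n]\},\qquad s_k(x)=\langle a_k,x\rangle+b_k,\qquad s_k(\Omega)=[0,1].$$

Since $\Omega$ is bounded, the vectors $a_k$ span $\mathbb R^d$. A *basis* is a set $I\subseteq[n]$ such that $(a_k)_{k\in I}$ is a basis of $\mathbb R^d$. Running times are polynomial in the encoding length of the data. As usual, we ignore the rounding of Gaussian samples.

**Definition 2.1.** The description of $\Omega$ has *granularity* at most $\kappa$ if, for every edge $[v,v']$ and every $k$, either $s_k(v)=s_k(v')$ or

$$|s_k(v)-s_k(v')|\ge\|v-v'\|/\kappa .$$

**Proposition 2.2.** *Suppose that, in the original coordinates, all vertices are integral. Suppose also that each inequality has an integer left-hand side whose range over $\Omega$ is at most $\kappa$. Then the granularity is at most $\kappa$. In particular, this holds for every polytope $\{x:Ax=b,\ 0\le x\le\kappa\mathbf 1\}$ with integral vertices.*

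*Proof.* The difference $s_k(v)-s_k(v')$ is an integer divided by a number that is at most $\kappa$, and $\|v-v'\|\le1$. ∎

## 3. Smooth Potentials in Polyhedral Convex Games

The regret analysis of MWU needs little beyond the fact that $\theta\mapsto\log\sum_{v\in\mathcal V}e^{\langle\theta,v\rangle}$ is a smooth approximation of $h$. We will replace it by other functions with that property.

**Definition 3.1.** A *$B$-potential* for $\Omega$ is a convex differentiable function $F:\mathbb R^d\to\mathbb R$ such that, for all $\theta,\xi\in\mathbb R^d$,

1. $\nabla F(\theta)\in\Omega$;
2. $h(\theta)\le F(\theta)\le h(\theta)+B$;
3. $F(\theta+\xi)\le F(\theta)+\langle\nabla F(\theta),\xi\rangle+\frac12\|\xi\|_*^2$.

In games, a player with a $B$-potential runs Algorithm 1. The stretches between restarts are called *phases*. The quantity $r+h(\theta)$ equals $\eta$ times the regret in the current phase.

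> **Algorithm 1: Optimistic play with restarts**
>
> 1. Set $\eta\leftarrow1/(6m)$, $\theta\leftarrow0$, $r\leftarrow0$ and $\ell^{(0)}\leftarrow0$.
> 2. For $t=1,2,\dots$:
>    - Play $x^{(t)}\in\Omega$ with $\|x^{(t)}-\nabla F(\theta-\eta\ell^{(t-1)})\|\le1/(4t^2)$.
>    - Observe $\ell^{(t)}$. Set $\theta\leftarrow\theta-\eta\ell^{(t)}$ and $r\leftarrow r+\eta\langle\ell^{(t)},x^{(t)}\rangle$.
>    - If $r+h(\theta)\le-2(B+2)$, restart: set $\eta\leftarrow\eta/2$, $\theta\leftarrow0$ and $r\leftarrow0$.

The following guarantees are proved in Appendix A. In the last two, $B$ is the largest of the players' constants.

**Property 3.2** (Adversarial regret). *For $\eta=\sqrt{2B/T}$, the iterates $x^{(t)}=\nabla F(-\eta\sum_{\tau<t}\ell^{(\tau)})$ satisfy $R^T\le\sqrt{2BT}$. Playing random points with these conditional means gives the same bound in expectation.*

**Property 3.3** (Per-player regret). *If all players run Algorithm 1, then for every player $i$ and every $T$,*

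$$R_i^T\le24\,m(B+2)(1+\log_2T).$$

**Property 3.4** (Sum of regrets). *If all players run Algorithm 1 without restarts, then $\sum_iR_i^T\le7m^2(B+2)$ for every $T$.*

It remains to construct potentials with small $B$ whose gradients can be computed from the inequalities.

## 4. Bases of Small Slack

In this section $\Omega$ is an arbitrary polytope. Put

$$K:=2+4\log(2n^3)\log N=O(\log n\log N).$$

**Theorem 4.1.** *For every $x\in\Omega$ there is a basis $I$ with $\sum_{k\in I}s_k(x)\le K$.*

If $\Omega$ is symmetric about $x$, every slack at $x$ equals $1/2$. The theorem then gives $d\le2K$, which is the inequality of Figiel, Lindenstrauss and Milman (1977). They also constructed symmetric polytopes with $\log n$ and $\log N$ both $O(\sqrt d)$, so the order of $K$ cannot be improved in general.

The proof starts from a limit on how many independent movements fit around $x$. Because there are few inequalities, a random signed sum of such movements stays in $\Omega$. It is therefore the mean of a random vertex, and a vertex carries at most $\log N$ nats of information about the signs.

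**Lemma 4.2.** *Let $x$ be an interior point of $\Omega$, and write $y_k:=s_k(x)$. If $u_1,\dots,u_n\in\mathbb R^d$ satisfy*

$$\sum_{j=1}^n\langle a_k,u_j\rangle^2\le y_k^2\qquad\text{for all }k\in[n],\tag{1}$$

*then $\sum_k\langle a_k,u_k\rangle^2/y_k\le K$.*

*Proof.* Write $c_k:=\langle a_k,u_k\rangle$ and $S:=\sum_kc_k^2/y_k$. By (1), $|c_k|\le y_k\le1$. Define $\gamma>0$ by $\gamma^{-2}=2\log(2n^3)$.

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, and let $U:=\sum_j\varepsilon_ju_j$. Let $\mathcal E$ be the event that $\gamma|\langle a_k,U\rangle|\le y_k$ for all $k$. Hoeffding's inequality and (1) give

$$\Pr(\mathcal E^c)\le2n\,e^{-1/(2\gamma^2)}=n^{-2}.$$

The point $X:=x+\gamma U\mathbf 1_{\mathcal E}$ always lies in $\Omega$. Since $\mathcal E$ is invariant under $\varepsilon\mapsto-\varepsilon$, we have $\mathbb EX=x$. Choose a random vertex $V$ with $\mathbb E[V\mid\varepsilon]=X$. Slacks are affine and lie in $[0,1]$, so

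$$\mathbb E\,s_k(V)^2\le\mathbb E\,s_k(V)=y_k.\tag{2}$$

We first bound the correlation of $V$ with the signs from below. We have

$$\mathbb E[\varepsilon_ks_k(V)]=\gamma\,\mathbb E[\varepsilon_k\langle a_k,U\rangle\mathbf 1_{\mathcal E}]=\gamma c_k-\gamma\,\mathbb E[\varepsilon_k\langle a_k,U\rangle\mathbf 1_{\mathcal E^c}].$$

By Cauchy–Schwarz and (1), the last expectation has absolute value at most $y_k/n\le1/n$. Set $\lambda_k:=\gamma c_k/y_k$, so that $|\lambda_k|\le\gamma$. Then

$$\mathbb E\sum_k\lambda_k\varepsilon_ks_k(V)\ge\gamma^2(S-1).\tag{3}$$

For the upper bound, associate with each fixed vertex $v$ the random variable

$$Y_v:=\sum_k\lambda_k\varepsilon_ks_k(v)-\frac12\sum_k\lambda_k^2s_k(v)^2 .$$

The inequality $\cosh z\le e^{z^2/2}$ gives $\mathbb Ee^{Y_v}\le1$. By Jensen's inequality,

$$\mathbb EY_V\le\log\mathbb E\sum_{v\in\mathcal V}e^{Y_v}\le\log N .$$

On the other hand, (2) and (3) give $\mathbb EY_V\ge\gamma^2(S-1)-\gamma^2S/2$. Hence $S\le2+2\gamma^{-2}\log N=K$. ∎

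Semidefinite duality turns this limit into a distribution over bases.

*Proof of Theorem 4.1.* The minimum of $\sum_{k\in I}s_k(x)$ over bases is continuous in $x$, so we may assume that $x$ is interior. Let $y_k:=s_k(x)>0$, and consider the semidefinite program

$$\min_{\beta\ge0}\ \sum_k\beta_ky_k^2\qquad\text{subject to}\qquad M(\beta):=\sum_k\beta_ka_ka_k^\top\succeq\frac{a_ja_j^\top}{y_j}\quad\text{for all }j\in[n].\tag{4}$$

It is strictly feasible because the $a_k$ span $\mathbb R^d$. Its minimum is attained because its sublevel sets are compact. By strong duality, its value equals

$$\max_{Z_1,\dots,Z_n\succeq0}\ \sum_j\frac{a_j^\top Z_ja_j}{y_j}\qquad\text{subject to}\qquad\sum_ja_k^\top Z_ja_k\le y_k^2\quad\text{for all }k\in[n].$$

Given feasible $Z_j$, set $u_j:=Z_ja_j/(a_j^\top Z_ja_j)^{1/2}$, or $u_j:=0$ if the denominator vanishes. Then $\langle a_j,u_j\rangle^2=a_j^\top Z_ja_j$. By Cauchy–Schwarz, $\langle a_k,u_j\rangle^2\le a_k^\top Z_ja_k$, so (1) holds. Lemma 4.2 therefore shows that the value of (4) is at most $K$.

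Let $\beta$ be optimal and write $M:=M(\beta)$. The constraints imply that $M\succ0$ and that

$$a_k^\top M^{-1}a_k\le y_k\qquad\text{for all }k.\tag{5}$$

Let $A_I$ be the matrix with rows $(a_k)_{k\in I}$. By the Cauchy–Binet formula,

$$\Pr(I):=\frac{\det(A_I)^2\prod_{k\in I}\beta_k}{\det M}$$

is a probability distribution on bases. Its marginals are

$$\Pr(k\in I)=\beta_k\frac{\partial}{\partial\beta_k}\log\det M(\beta)=\beta_k\,a_k^\top M^{-1}a_k\le\beta_ky_k ,$$

where the last step is (5). Thus $\mathbb E\sum_{k\in I}y_k\le\sum_k\beta_ky_k^2\le K$, and some basis meets this bound. ∎

The basis in Theorem 4.1 depends on $x$, but a mixture of bases works for all points at once. Let $\mathcal B\subseteq[0,1]^n$ be the convex hull of the indicator vectors of bases.

**Corollary 4.3.** *There is $\alpha\in\mathcal B$ with $\sum_k\alpha_ks_k(x)\le K$ for all $x\in\Omega$. If $\Omega$ is explicit, such an $\alpha$ can be computed in polynomial time without knowing $N$.*

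*Proof.* By the minimax theorem and Theorem 4.1,

$$\min_{\alpha\in\mathcal B}\max_{x\in\Omega}\sum_k\alpha_ks_k(x)=\max_{x\in\Omega}\min_I\sum_{k\in I}s_k(x)\le K .$$

Dualizing the inner maximum on the left gives a linear program whose only implicit constraint is $\alpha\in\mathcal B$. The greedy algorithm optimizes linear functions over $\mathcal B$. By the equivalence of optimization and separation (Grötschel et al., 1988), the program can be solved in polynomial time. ∎

The learner will use $\alpha$ directly. Rounding it gives the structural statement from the introduction.

**Corollary 4.4.** *There is a basis $I$ such that the affine bijection $x\mapsto(s_k(x))_{k\in I}$ maps $\Omega$ into $\{z\in[0,1]^d:\|z\|_1\le3K\}$. If every slack at every vertex is $0$ or $1$, the image is a 0/1 polytope with at most $3K$ ones per vertex.*

*Proof.* Chekuri, Vondrák and Zenklusen (2010) round any point of a matroid base polytope to a random basis with the same marginals. Under their rounding, every linear function $Y$ with coefficients in $[0,1]$ and mean at most $\mu$ obeys the Chernoff bound $\Pr(Y\ge3\mu)\le(e^2/27)^\mu\le e^{-\mu}$. Apply this with $\mu=K$ to $\sum_{k\in I}s_k(v)$, for each vertex $v$. Since $Ne^{-K}<1$, some basis works for all vertices, and hence for all of $\Omega$. ∎

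**Remark 4.5.** Few vertices alone do not give a sparse representation. Let $H_1,\dots,H_d$ be the rows of a Hadamard matrix. The 0/1 polytope with vertices $0$, $e_j$ and $(\mathbf 1\pm H_i)/2$ has at most $3d+1$ vertices. Suppose an affine bijection with linear part $L$ maps them to 0/1 vectors with at most $q$ ones. Then

$$2q\ge\frac1d\sum_i\|LH_i\|_2^2=\sum_j\|Le_j\|_2^2\ge d .$$

## 5. Learning on Polytopes of Small Granularity

### 5.1. The Perturbation

Take $\alpha$ from Corollary 4.3, and let $g_1,\dots,g_n$ be independent standard Gaussians. Define

$$G:=\sum_k\sqrt{\alpha_k}\,g_ka_k,\qquad\Sigma:=\mathbb E\,GG^\top=\sum_k\alpha_ka_ka_k^\top,\qquad W:=\mathbb E\,h(G).$$

The support of $\alpha$ contains a basis, so $\Sigma\succ0$. The noise $G$ has a small total effect on $\Omega$ and a substantial effect along every edge.

**Lemma 5.1.** *We have $W\le\sqrt{2K\log N}$. If the granularity is at most $\kappa$, then every edge vector $e=v-v'$ satisfies $e^\top\Sigma e\ge\|e\|^2/\kappa^2$.*

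*Proof.* Adding the mean-zero variable $\sum_k\sqrt{\alpha_k}g_kb_k$ gives

$$W=\mathbb E\max_{v\in\mathcal V}\sum_k\sqrt{\alpha_k}\,g_ks_k(v).$$

This is the expected maximum of $N$ centered Gaussians. Each has variance $\sum_k\alpha_ks_k(v)^2\le\sum_k\alpha_ks_k(v)\le K$, which proves the first claim.

Since $e\ne0$, every basis $I$ contains some $k$ with $\langle a_k,e\rangle\ne0$. By granularity, $\sum_{k\in I}\langle a_k,e\rangle^2\ge\|e\|^2/\kappa^2$. Averaging over the bases that make up $\alpha$ proves the second claim. ∎

### 5.2. Smoothness Along Edges

**Theorem 5.2.** *Suppose the granularity is at most $\kappa$. Let $\overline W\ge W$ and $\sigma:=\kappa^2\overline W$. Then*

$$F(\theta):=\mathbb E\,h(\theta+\sigma G)$$

*is a $\kappa^2\overline W^2$-potential for $\Omega$.*

*Proof.* The function $F$ is convex and smooth, being a Gaussian convolution of a convex Lipschitz function. Let $v(z)$ be the vertex maximizing $\langle z,\cdot\rangle$, which is unique for almost every $z$. Then

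$$\nabla F(\theta)=\mathbb E\,v(\theta+\sigma G)\in\Omega.\tag{6}$$

Jensen's inequality gives $F\ge h$. Subadditivity of $h$ gives $F\le h+\sigma W\le h+\kappa^2\overline W^2$. For condition 3 of Definition 3.1 it suffices to show that $\xi^\top\nabla^2F(\theta)\xi\le\|\xi\|_*^2$. We compute the Hessian in two ways.

*Expansion over edges.* Let $p$ be the density of $\sigma G$, and let $\mathcal N_v$ be the normal cone of $\Omega$ at $v$. Equation (6) reads

$$\nabla F(\theta)=\sum_{v\in\mathcal V}v\int_{\mathcal N_v}p(z-\theta)\,dz .$$

The facets of $\mathcal N_v$ are the sets $\mathcal N_v\cap\mathcal N_{v'}$ for the neighbors $v'$ of $v$. The corresponding outward unit normal is $(v'-v)/\|v'-v\|_2$. Since $p$ decays rapidly, the divergence theorem gives

$$\nabla_\theta\int_{\mathcal N_v}p(z-\theta)\,dz=\sum_{v'\sim v}\omega_{vv'}(v-v'),\qquad\omega_{vv'}:=\frac1{\|v-v'\|_2}\int_{\mathcal N_v\cap\mathcal N_{v'}}p(z-\theta)\,dS(z).$$

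The weights $\omega_{vv'}$ are nonnegative and symmetric in $v$ and $v'$. Combining the two contributions of each edge yields

$$\nabla^2F(\theta)=\sum_{\text{edges }e}\omega_e\,ee^\top.\tag{7}$$

*The trace.* Differentiating the Gaussian density in (6) instead gives

$$\nabla^2F(\theta)=\sigma^{-1}\,\mathbb E\big[v(\theta+\sigma G)\,G^\top\big]\Sigma^{-1}.$$

Multiply by $\Sigma$, take traces, and use (7):

$$\sum_e\omega_e\,e^\top\Sigma e=\frac1\sigma\,\mathbb E\langle G,v(\theta+\sigma G)\rangle\le\frac W\sigma.\tag{8}$$

By (7), Lemma 5.1 and (8),

$$\xi^\top\nabla^2F(\theta)\xi=\sum_e\omega_e\langle\xi,e\rangle^2\le\|\xi\|_*^2\sum_e\omega_e\|e\|^2\le\frac{\kappa^2W}{\sigma}\|\xi\|_*^2\le\|\xi\|_*^2 .\qquad∎$$

### 5.3. The Learner

By (6), one linear program gives an unbiased estimate of $\nabla F$.

> **Algorithm 2: Perturbed leader in slack coordinates**
>
> 1. Normalize the slacks and compute $\alpha$ as in Corollary 4.3.
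> 2. Set $\overline W\leftarrow\sqrt{2K\log N}$, $\sigma\leftarrow\kappa^2\overline W$, $B\leftarrow\kappa^2\overline W^2$ and $\eta\leftarrow\sqrt{2B/T}$.
> 3. At time $t$, draw a fresh $G$ and play a vertex maximizing $\langle\sigma G-\eta\sum_{\tau<t}\ell^{(\tau)},x\rangle$ over $\Omega$.

**Theorem 5.3.** *Consider explicit polytopes with at most $n$ inequalities, at most $N$ vertices and granularity at most $\kappa$, where these bounds are given.*

1. *After polynomial-time preprocessing, Algorithm 2 solves one linear program per round and guarantees*
$$\mathbb E\,R^T\le2\kappa\sqrt{KT\log N}=O\big(\kappa\log N\sqrt{T\log n}\big).$$
2. *In any $m$-player polyhedral convex game on such polytopes, there are uncoupled dynamics under which, with probability at least $1-\delta$,*
$$R_i^T=O\big(m\kappa^2\log n\log^2N\log T\big)\qquad\text{for all }i\text{ and all }T\ge2 .$$
*In round $t$, each player solves $O(t^4(d+\log(mt/\delta)))$ linear programs over its own polytope, where $d$ is the dimension of that polytope.*

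*Proof.* By Lemma 5.1 and Theorem 5.2, $F$ is a $B$-potential with $B=2\kappa^2K\log N$. Part 1 follows from (6) and Property 3.2.

For part 2, each player runs Algorithm 1 and estimates $\nabla F$ by the average of $Q$ independent samples from (6). The average lies in $\Omega$. By John's theorem there is a Euclidean norm $|\cdot|$ with $|u|\le\|u\|\le\sqrt d\,|u|$. Each sample is within distance one of its mean, so the expected error in $\|\cdot\|$ is at most $\sqrt{d/Q}$.

Changing one sample changes the error by at most $1/Q$. By McDiarmid's inequality, the error is at most $\sqrt{d/Q}+\sqrt{\log(1/\delta')/(2Q)}$ with probability $1-\delta'$, conditionally on the past. Take $\delta'=\delta/(2mt^2)$ and the stated number of samples. A union bound shows that, with probability $1-\delta$, every error at every time $t$ is at most $1/(4t^2)$. Property 3.3 then gives the claim. ∎

**Remark 5.4.** The bound on $N$ is used only to set $\overline W$, and can be dispensed with. The maximum in the proof of Lemma 5.1 is a $\sqrt d$-Lipschitz function of $g$, because $\sum_k\alpha_k=d$. Hence $O(d\log(2/\delta))$ linear programs give a value $\overline W\in[W,W+1]$ with probability $1-\delta$. On that event the same asymptotic bounds hold.

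## 6. Further Applications

### 6.1. Combinatorial Strategy Sets

By Proposition 2.2, the standard descriptions of the following polytopes have $\kappa=1$:

- sequence-form polytopes, cubes, fixed-size subsets, and paths in acyclic graphs;
- $\{x\in[0,1]^d:Ax=b\}$ with $A$ totally unimodular and $b$ integral, including bipartite perfect matchings and unit-capacity flows;
- order polytopes (Stanley, 1986) and stable matching polytopes (Rothblum, 1992; Aprile et al., 2018).

Integer capacities of at most $\kappa$ in a totally unimodular system give granularity at most $\kappa$.

For a concrete comparison, take the ideals of a poset with $d$ elements and width $w$. The polytope has dimension $d$ and $O(d^2)$ inequalities, and its vertices have up to $d$ ones. Each ideal is determined by its maximal elements, so $N\le(d+1)^w$. Theorem 5.3 gives regret $O(w\log^{3/2}d\cdot\sqrt T)$, in polynomial time with an exponent independent of $w$. The general-purpose bound in Table 1 is $O(\sqrt{dT\log T})$.

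The guarantees also pass to linear images. If $\Omega=L\Omega'$ and $F$ is a $B$-potential for $\Omega'$, then $\theta\mapsto F(L^\top\theta)$ is a $B$-potential for $\Omega$. An extended formulation can therefore be used, with $n$, $N$ and $\kappa$ measured on that formulation.

### 6.2. Packing Polytopes

A *packing polytope* is a bounded set $\{x\ge0:Ax\le b\}$ with $A\ge0$. Its vertices may be fractional and its granularity arbitrarily large. For these polytopes, Lemma 4.2 shows that rescaling the original coordinates is enough. The coordinatewise entropy of Koolen et al. (2010) can then be used.

**Theorem 6.1.** *Every explicit packing polytope with $n$ inequalities (including nonnegativity) and $N$ vertices has a $(2K\log d+1)$-potential. Its gradient can be approximated to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. Given the bound $N$, there are consequently deterministic polynomial-time learners with adversarial regret $O(\log n\sqrt{T\log N})$, and with per-player regret $O(m\log^2n\log N\log T)$ in self-play on such polytopes.*

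*Proof.* Delete coordinates that vanish on $\Omega$, and rescale the others so that $\max_\Omega x_k=1$. Since $\Omega$ is closed under decreasing coordinates, it contains $0$ and every $e_k$. After the normalization of Section 2.3, the slacks are the coordinates $x_k$ and functions $1-\langle A_j,x\rangle$ with $A_j\ge0$.

We first show that

$$\textstyle\sum_kx_k\le2K\qquad\text{for all }x\in\Omega.\tag{9}$$

By continuity we may take $x$ interior. Apply Lemma 4.2 at the interior point $x/2$. Assign the vector $u_k:=(x_k/2)e_k$ to the inequality $x_k\ge0$, and the zero vector to every other inequality. Condition (1) holds with equality for the nonnegativity constraints. For a packing constraint,

$$\sum_k\Big(\frac{A_{jk}x_k}{2}\Big)^2\le\frac{\langle A_j,x\rangle^2}{4}\le\frac14\le\Big(1-\frac{\langle A_j,x\rangle}{2}\Big)^2 .$$

The lemma gives $\sum_kx_k/2\le K$, which is (9).

Let $\psi(x):=\sum_kx_k\log x_k$. For $z\in[0,1]$ we have $0\le-z\log z\le z\log d+1/d$. By (9), it follows that $0\le-\psi\le2K\log d+1$ on $\Omega$.

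Next let $\|\ell\|_*\le1$. Comparing $0$ with $e_k$ gives $|\ell_k|\le1$. For $x\in\Omega$, the restrictions of $x$ to the positive and to the negative coordinates of $\ell$ both lie in $\Omega$. Comparing them gives $\sum_k|\ell_k|x_k\le1$. At any interior point $x$, therefore,

$$\langle\ell,u\rangle^2\le\Big(\sum_k\ell_k^2x_k\Big)\Big(\sum_k\frac{u_k^2}{x_k}\Big)\le u^\top\nabla^2\psi(x)\,u .$$

So $\psi$ is $1$-strongly convex on $\Omega$ with respect to $\|\cdot\|$. By the duality between strong convexity and smoothness,

$$F(\theta):=\max_{x\in\Omega}\{\langle\theta,x\rangle-\psi(x)\}$$

is a $(2K\log d+1)$-potential, and $\nabla F(\theta)$ is the maximizer. Any feasible $\epsilon^2/2$-optimal point is within $\epsilon$ of the maximizer, and such a point can be found by convex programming.

The regret bounds follow from Properties 3.2 and 3.3 and from $d\le n$. In the adversarial case, accuracy $1/T$ adds at most one to the regret. ∎

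## 7. Conclusions

Polylogarithmic dependence on the number of pure strategies does not require counting them. For lattice polytopes of small width and for packing polytopes, it can be obtained in polynomial time from the defining inequalities. The common cause is that a polytope with few facets and few vertices is sparse in suitable slack coordinates.

Two questions remain. The first is whether $\log N$ can be replaced by $\sqrt{\log N}$ in the adversarial bound of Theorem 5.3. The second is whether granularity can be removed. Section 4 does not use it, and it enters the analysis only through the edge estimate in Lemma 5.1.

## A. Proofs for Section 3

*Proof of Property 3.2.* Let $\theta_t:=-\eta\sum_{\tau\le t}\ell^{(\tau)}$. Smoothness gives

$$F(\theta_t)\le F(\theta_{t-1})-\eta\langle\ell^{(t)},x^{(t)}\rangle+\eta^2/2 .$$

Sum over $t$, and use $F(0)\le B$ and $F(\theta_T)\ge h(\theta_T)$. This gives $R^T\le B/\eta+\eta T/2=\sqrt{2BT}$ for every loss sequence. Replacing each iterate by a fresh sample with the same conditional mean leaves the expected loss unchanged. ∎

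For the other two properties, write $D(\theta',\theta):=F(\theta')-F(\theta)-\langle\nabla F(\theta),\theta'-\theta\rangle$. We use the standard bounds

$$\tfrac12\|\nabla F(\theta')-\nabla F(\theta)\|^2\le D(\theta',\theta)\le\tfrac12\|\theta'-\theta\|_*^2.\tag{10}$$

The upper bound is smoothness. For the lower bound, estimate $F(\theta'+\xi)$ from below by convexity at $\theta$ and from above by smoothness at $\theta'$, then optimize over $\xi$.

Set $x^{(0)}:=x^{(1)}$, $\Delta x^{(t)}:=x^{(t)}-x^{(t-1)}$ and $\Delta\ell^{(t)}:=\ell^{(t)}-\ell^{(t-1)}$.

**Lemma A.1.** *Let $J$ be an initial segment of a phase with rate $\eta$, and let $R_J$ be the regret over $J$. Then*

$$\eta R_J\le B+2+\eta^2\sum_{t\in J}\|\Delta\ell^{(t)}\|_*^2-\frac14\sum_{t\in J}\|\Delta x^{(t)}\|^2 .$$

*Proof.* Let $\theta_t:=-\eta\sum_{\tau\in J,\,\tau\le t}\ell^{(\tau)}$ and $\hat\theta_t:=\theta_{t-1}-\eta\ell^{(t-1)}$. Put $\bar x_t:=\nabla F(\hat\theta_t)$ and $z_t:=\nabla F(\theta_t)$. For $t\in J$,

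$$F(\theta_t)-F(\theta_{t-1})=-\eta\langle\ell^{(t)},\bar x_t\rangle+D(\theta_t,\hat\theta_t)-D(\theta_{t-1},\hat\theta_t).$$

The approximation errors $\epsilon_t:=1/(4t^2)$ sum to less than $1/2$. Summing the identity over $J$ and applying (10), we obtain

$$\eta R_J\le B+\frac12+\frac{\eta^2}{2}\sum_{t\in J}\|\Delta\ell^{(t)}\|_*^2-\frac12\sum_{t\in J}\|\bar x_t-z_{t-1}\|^2.\tag{11}$$

Suppose that $t-1$ and $t$ both lie in $J$. By (10), $\|z_{t-1}-\bar x_{t-1}\|\le\eta\|\Delta\ell^{(t-1)}\|_*$. Distances in $\Omega$ are at most one, so

$$\begin{aligned}\|\Delta x^{(t)}\|^2&\le\|\bar x_t-\bar x_{t-1}\|^2+2(\epsilon_t+\epsilon_{t-1})\\&\le2\|\bar x_t-z_{t-1}\|^2+2\eta^2\|\Delta\ell^{(t-1)}\|_*^2+2(\epsilon_t+\epsilon_{t-1}).\end{aligned}$$

For the first round of $J$ we use $\|\Delta x^{(t)}\|^2\le1$. Summing these bounds gives

$$\frac14\sum_{t\in J}\|\Delta x^{(t)}\|^2\le\frac34+\frac12\sum_{t\in J}\|\bar x_t-z_{t-1}\|^2+\frac{\eta^2}{2}\sum_{t\in J}\|\Delta\ell^{(t)}\|_*^2 .$$

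Adding this inequality to (11) proves the lemma. ∎

*Proof of Properties 3.3 and 3.4.* Let $B_i$ be player $i$'s constant. Put $C_i:=B_i+2$, $C:=\max_iC_i\ge2$ and $\eta_0:=1/(6m)$. Let

$$P:=\sum_{j=1}^m\sum_{t=1}^T\|\Delta x_j^{(t)}\|^2,$$

where each player's own norm is used.

For fixed $x_i,x_i'\in\Omega_i$, the function $U_i(x_i,\cdot)-U_i(x_i',\cdot)$ is affine in each other player's strategy and takes values in $[-1,1]$. Changing those strategies one at a time shows that $\|\Delta\ell_i^{(t)}\|_*\le2\sum_{j\ne i}\|\Delta x_j^{(t)}\|$ for $t\ge2$. Since $\|\Delta\ell_i^{(1)}\|_*\le1$, Cauchy–Schwarz gives

$$\sum_{t=1}^T\|\Delta\ell_i^{(t)}\|_*^2\le1+4mP.\tag{12}$$

*Without restarts.* Sum Lemma A.1 over the players and use (12):

$$\eta_0\sum_iR_i^T\le mC+m\eta_0^2+\frac P9-\frac P4 .$$

Hence $\sum_iR_i^T\le6m^2C+1/6\le7m^2C$. This is Property 3.4.

*With restarts.* Phase $p=0,1,\dots$ has rate $\eta_p=2^{-p}\eta_0$. Regret is never below $-T$, so this phase can end by time $T$ only if $2C_i\le\eta_pT$. Each player therefore has at most $\Lambda:=1+\log_2T$ phases up to time $T$.

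One round lowers regret by at most one. By the restart rule, every phase, whether complete or cut off at $T$, satisfies $\eta R_J\ge-2C-1$. Summing Lemma A.1 over all phases of all players and using (12) gives

$$\frac P4\le m\Lambda(3C+1)+\frac1{36}+\frac P9 .$$

It follows that $P\le26\,m\Lambda C$.

Now fix a player $i$, and let phase $p$ contain round $T$. The total regret is at most the sum of the regrets of the phases. By Lemma A.1 and (12), phase $p$ contributes at most

$$C_i/\eta_p+\eta_0(1+4mP).$$

Each earlier phase $q$ contributes at most $-2C_i/\eta_q<0$. If $p\ge1$, the contribution of phase $p-1$ cancels the term $C_i/\eta_p$. In all cases,

$$R_i^T\le\frac C{\eta_0}+\eta_0(1+4mP)\le6mC+\frac16+\frac{52}{3}\,m\Lambda C\le24\,m\Lambda C .$$

This is Property 3.3. ∎
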